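# Maximizing Nash product social welfare for few agents: precision matters, magnitude does not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact maximization of Nash product social welfare when indivisible goods are divided among $n$ agents with additive utilities. Suppose that every utility has the form $c\cdot q^t$, with a common integer base $q$, an integer $0\le c\le C$ and an arbitrary exponent $t$, where $2\le q\le C$. We show that an optimal allocation can then be found in time $(nC)^{O(n^3)}$ times a polynomial in the binary input length. In particular, the problem is fixed-parameter tractable in the number of agents for Lexicographic scores.

Without a bound on the precision $C$, the problem is W[1]-hard in $n$. This holds even if all agents share one ranking and value each item at least $B$ times as much as the next, for any fixed integer $B\ge2$, which answers a question of Aggarwal, Vaish and Yadav. The problem is also W[1]-hard for Borda scores, and both W[1]-hard and NP-complete for Quasi-Indifference scores, a case left open by Darmann and Schauer.

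## 1 Introduction

The product of the agents' utilities is a standard objective for dividing indivisible goods. For additive utilities, an allocation of maximum positive Nash product is Pareto optimal and envy-free up to one good (Caragiannis et al. (2019)). Approximate maximizers need not have these properties, so exact algorithms are of interest. In many applications, such as the division of an estate, there are few agents and many goods.

Even with two agents, exact maximization is NP-hard, by reduction from Partition (Roos & Rothe (2010)). Darmann & Schauer (2014) observed that such reductions do not cover utilities derived from rankings by a scoring rule. They gave a polynomial algorithm for Approval scores, and proved NP-completeness for Borda and Lexicographic scores when the number of agents is part of the input.

Lexicographic scores separate two properties of large numbers. They have exponential *magnitude*, so dynamic programming over utility values is too slow. They also have very low *precision*, since each score has a single significant binary digit. In this paper we ask which of the two properties makes the problem hard for few agents.

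**Related work and our contribution.** For an unbounded number of agents, exact algorithms are known only in narrow cases. These include two positive values with an integer or half-integer ratio (Akrami et al. (2022)), whereas the values $\{0,1,2\}$ already give APX-hardness (Fitzsimmons et al. (2024)). For a fixed number of agents there is a fully polynomial approximation scheme (Nguyen et al. (2014)). Integer programming gives fixed-parameter algorithms for related scheduling and allocation problems when the *largest* value is also a parameter (Knop & Koutecký (2018), Bredereck et al. (2019)). Nguyen & Elbassioni (2026) study instances with few types of agents and items.

The closest work is that of Aggarwal et al. (2026). They consider lexicographic *utilities*, where each item is worth more than all lower-ranked items together. For the ordered and the doubling subclasses, they give exact algorithms that are polynomial for each fixed $n$. They ask whether a running time $f(n)\cdot\mathrm{poly}(m)$ is possible for these classes, where $m$ is the number of items.

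Our main result, Theorem 3.1, is an exact algorithm whose superpolynomial factor depends only on the number of agents and on the precision. The exponents may be arbitrary and may differ from agent to agent. The theorem covers Lexicographic scores, Approval scores, and all utilities with a bounded number of significant digits in a fixed base.

Two hardness results show the role of the assumption. By Theorem 3.6, arbitrarily large fixed gaps between consecutive items cannot replace low precision, even under a common ranking. Unless FPT = W[1], the answer to the question of Aggarwal et al. is therefore negative for both classes. By Theorem 3.7, Borda and Quasi-Indifference scores, whose precision grows with $m$, are W[1]-hard as well.

## 2 Formal Framework

### 2.1 Preliminaries

There is a set $A$ of $n\ge2$ agents and a set $R$ of $m$ items. Agent $a$ has a nonnegative rational utility $u_a(r)$ for item $r$, and utilities are additive. An *allocation* $P$ partitions $R$ into bundles $P(a)$.

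Within proofs, an agent may also have an *endowment* $e_a\ge0$. We write
$$U_a(P)=e_a+\sum_{r\in P(a)}u_a(r),\qquad sw_N(P)=\prod_{a\in A}U_a(P).$$
An allocation is *optimal* if it maximizes $sw_N$. Rescaling one agent's utilities and endowment does not change the optimal allocations. We discard items that are worthless to everyone, and we consider only allocations that give each item to an agent who values it positively. This does not affect the maximum.

Given strict rankings, we use the following scores (cf. Baumeister et al. (2017)):

- *Borda scores:* $u_a(r)=m+1-rank_a(r)$.
- *Lexicographic scores:* $u_a(r)=2^{m-rank_a(r)}$.
- *Quasi-Indifference scores:* $u_a(r)=1+(m-rank_a(r))\xi$, for a given rational $0<\xi\le 1/m^2$. The bound on $\xi$ makes a larger bundle always better than a smaller one.

**Definition 2.1** *Let $2\le q\le C$ be integers. The utilities have* precision $C$ in base $q$ *if each $u_a(r)$ equals $c\cdot q^t$ for some integers $c,t$ with $0\le c\le C$. Both $c$ and $t$ may depend on $a$ and $r$.*

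Thus $d$ significant decimal digits correspond to $q=10$ and $C=10^d$.

### 2.2 Problem Definitions

**Definition 2.2** (NPSW)

GIVEN: *Agents $A$, items $R$, additive utilities, and a rational number $k$.*

QUESTION: *Does some allocation $P$ satisfy $sw_N(P)\ge k$?*

All numbers are written out in binary, and $|\mathcal I|$ is the length of an instance $\mathcal I$. The problem is *fixed-parameter tractable* in $n$ if it can be solved in time $f(n)|\mathcal I|^{O(1)}$. A W[1]-hard problem has no such algorithm unless FPT = W[1]. ETH denotes the Exponential Time Hypothesis.

We reduce from two problems.

In PARTITIONED SUBGRAPH ISOMORPHISM we are given a graph $F$ with $\kappa$ edges and no isolated vertex. Each vertex has a set of candidates, and each edge has a nonempty list of allowed pairs of candidates. We must choose one candidate per vertex so that every edge receives an allowed pair. This problem is W[1]-hard in $\kappa$, already for complete $F$ (Fellows et al. (2009)). Under ETH it has no $f(\kappa)|\mathcal I|^{o(\kappa/\log\kappa)}$ algorithm (Marx (2010)).

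In UNARY BIN PACKING we must pack positive integers into $n$ bins of equal capacity, with all numbers given in unary. This problem is NP-complete (Garey & Johnson (1979)). It is W[1]-hard in $n$, and under ETH it has no $f(n)|\mathcal I|^{o(n/\log n)}$ algorithm (Jansen et al. (2013)).

## 3 Complexity of NPSW for Few Agents

### 3.1 The easy case: bounded precision

**Theorem 3.1** *For additive utilities of precision $C$ in base $q$, an optimal allocation can be computed in time $(nC)^{O(n^3)}|\mathcal I|^{O(1)}$.*

**Corollary 3.2** *For Lexicographic scores, an optimal allocation can be computed in time $n^{O(n^3)}m^{O(1)}$.*

The algorithm first fixes the leading digits of the agents' final utilities. An item then remains undecided only if several agents are almost tied for it. Low precision turns these near ties into exact ties after rescaling. The resulting instance is solved by repeatedly separating poorer agents from richer ones.

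We start with a standard exchange argument, versions of which appear in Darmann & Schauer (2014) and Caragiannis et al. (2019).

**Lemma 3.3** *Let $P$ be optimal with $sw_N(P)>0$, and let $sh_a(r)=u_a(r)/U_a(P)$. If $r\in P(a)$, then for every agent $b$,*
$$sh_a(r)\ge \frac{sh_b(r)}{1+sh_b(r)}.$$

**Proof.** The case $b=a$ is trivial. Otherwise, moving $r$ to $b$ multiplies the product by $(1-sh_a(r))(1+sh_b(r))$, which must be at most $1$. ◊

For the rest of this subsection, let
$$D=6nqC,\qquad N=2nqD(D+1)^n,\qquad \Gamma=8nq.$$
All three numbers are $(nC)^{O(n)}$. An instance with endowments and at most $n$ agents is *layered* if it has the following two properties.

- Each item has an integer *level* $t\le0$, and its vector of utilities is $q^tz$ for a nonzero vector $z$ with entries in $\{0,\dots,D\}$.
- For every integer $t$, the items of level at most $t$ are together worth at most $Nq^t$ to each agent.

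**Lemma 3.4** *Suppose we are given a layered instance, an integer $s$, and for each agent an interval $[\ell_a,\ell'_a]$ of length at most $Kq^s$. In time $(K+N+1)^n$ times a polynomial, we can compute a list of at most $(K+N+1)^n$ allocations of the items of level at least $s$ with the following properties.*

1. *If an allocation $P$ has $U_a(P)\in[\ell_a,\ell_a']$ for all $a$, then some listed allocation has the same utility vector as the restriction of $P$ to these items.*
2. *Every extension $Q$ of a listed allocation has $U_a(Q)\in[\ell_a-Nq^s,\ell_a'+Nq^s]$ for all $a$.*

**Proof.** Process the items of level at least $s$ in order of nonincreasing level. After an item of level $t$, keep one partial allocation for each attained utility vector in $\prod_a[\ell_a-Nq^t,\ell_a']$. The unprocessed items are worth at most $Nq^t$ to each agent, so no vector needed for property 1 is lost.

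At this stage, each utility is the endowment plus a multiple of $q^t$. Since $t\ge s$, each coordinate takes at most $K+N+1$ values. At the end, keep only the vectors in $\prod_a[\ell_a-Nq^s,\ell_a']$. This preserves property 1 and gives property 2. ◊

A layered instance is *balanced* if we are given multipliers $\gamma_a\in[\frac12,\Gamma]$ with the following two properties.

- Each item $r$ has a *size* $p_r>0$ such that $\gamma_au_a(r)\in\{0,p_r\}$ for all $a$.
- In every allocation $P$, all *loads* $L_a(P)=\gamma_aU_a(P)$ lie in $[\frac12,2]$.

**Lemma 3.5** *A balanced instance can be solved optimally in time $(nC)^{O(n^3)}$ times a polynomial.*

**Proof.** The cases of one agent or no items are trivial. The mean load $\mu$ is the same in all allocations. Let $dev(P)=\max_a|L_a(P)-\mu|$.

For $L,\mu\in[\frac12,2]$, Taylor's formula gives
$$\tfrac18(L-\mu)^2\le \log\mu+\frac{L-\mu}{\mu}-\log L\le 2(L-\mu)^2 .$$
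The linear terms cancel when we sum over the agents. Hence an optimal allocation $P$ and any allocation $Q$ satisfy $\frac18dev(P)^2\le2n\cdot dev(Q)^2$, and so
$$dev(P)\le 4n\cdot dev(Q). \tag{1}$$

A condition $dev\le x$ confines each utility to an interval of length at most $4x$. Let $t_0$ be the lowest level. For $s=t_0,\dots,1$, apply Lemma 3.4 at level $s$ to the condition $dev\le q^s$. The list is nonempty for $s=1$. From now on, let $s$ be the smallest value with a nonempty list.

By property 2, some allocation has deviation at most $(1+\Gamma N)q^s$. By (1), every optimal $P$ therefore satisfies
$$dev(P)\le 8n\Gamma Nq^s. \tag{2}$$

*Case I: $s=t_0$.* Apply Lemma 3.4 at level $t_0$ to condition (2). The listed allocations are complete, and the best of them is optimal.

*Case II: $s>t_0$.* Fix an optimal $P$. The list for $s-1$ was empty, so $dev(P)>q^{s-1}$. Thus two consecutive loads in sorted order differ by more than $q^{s-1}/n$. This gap splits the agents into nonempty sets $A^-$ below it and $A^+$ above it.

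Let $s'$ be the largest integer with $\Gamma Dq^{s'}\le q^{s-1}/n$. An item $r$ of level less than $s'$ has size smaller than the gap. If some $b\in A^-$ values $r$, then $P$ gives $r$ to an agent of $A^-$. Indeed, moving $r$ from $a\in A^+$ to $b$ would increase $L_aL_b$ by $p_r(L_a-L_b-p_r)>0$.

Apply Lemma 3.4 at level $s'$ to condition (2). Since $q^{s-s'}\le n\Gamma Dq^2$, the list has $(nC)^{O(n^2)}$ members. For each member, and each split into nonempty sets $(A^-,A^+)$, do the following.

- Add the utilities of the listed allocation to the endowments.
- Reserve for $A^-$ all remaining items valued by some member of $A^-$, and reserve the others for $A^+$.
- Solve the two resulting instances recursively, and combine the solutions.

Both instances are balanced, because each of their allocations extends to an allocation of the whole instance. For the choices corresponding to $P$, the combined solution is at least as good as $P$. We return the best solution found.

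Each call makes $(nC)^{O(n^2)}$ recursive calls, and the depth is less than $n$. All endowments are sums of numbers from the initial instance, so their lengths stay polynomial. ◊

**Proof of Theorem 3.1.** A bipartite matching computation decides whether the optimum is positive. If it is not, every allocation is optimal. Otherwise, fix an optimal allocation $P$ for the analysis, and write $U_a=U_a(P)$.

The algorithm branches, rescales agents, bundles items, and lowers some utilities to zero. An allocation found in any branch translates back to the original instance, with no loss apart from the known rescaling. We return the best translated allocation. It therefore suffices to show that one branch preserves the optimum.

**STEP 1: Making the utilities of each item comparable.** For each agent choose $n-1$ items of largest utility, and let $H$ be the union of these sets. Branch over the at most $n^{n^2}$ allocations of $H$, and turn the assigned items into endowments. Consider the branch that agrees with $P$.

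Fix an agent $b$. An item with $sh_b(r)>1$ is not in $P(b)$, and by Lemma 3.3 its owner $a$ has $sh_a(r)>\frac12$. No agent owns two such items. So there are at most $n-1$ of them, and all lie in $H$. Lemma 3.3 now gives
$$sh_a(r)\ge \tfrac12\, sh_b(r)\qquad\text{for all } a,b \text{ and all } r\in P(a)\setminus H. \tag{3}$$
Summing over the items shows that $R\setminus H$ is worth at most $2nU_b$ to $b$. Hence the computable number $M_b=e_b+\sum_{r\notin H}u_b(r)$ satisfies $U_b\le M_b\le3nU_b$.

Discard branches in which some $M_b$ is zero. Rescale each agent by a power of $q$ so that $1/q<M_b\le1$. The precision is unchanged, all attainable utilities are at most $1$, and in the correct branch
$$U_b>\frac1{3nq}\qquad\text{for all } b. \tag{4}$$
By (3) and (4), the owner $a$ of a remaining item $r$ has $u_a(r)\ge\max_bu_b(r)/(6nq)$. We set every utility below this bound to zero, which leaves the value of $P$ unchanged.

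Write the nonzero utilities of $r$ as in Definition 2.1, and let $t$ be the smallest exponent that occurs. One of these utilities is at most $Cq^t$, so all of them are at most $Dq^t$. The utility vector of $r$ thus equals $q^tz$ with $z\in\{0,\dots,D\}^n$. We call $(t,z)$ the *type* of $r$.

**STEP 2: Bundling.** We use a device familiar from bounded knapsack problems (cf. Lawler (1979)). If more than $n(q-1)$ items have type $(t,z)$, then every allocation gives $q$ of them to one agent. Replacing $q$ of them by one item of type $(t+1,z)$ therefore leaves the set of attainable utility vectors unchanged.

After fewer than $m$ replacements, each type occurs at most $nq$ times. The items of level at most $t$ are then worth at most
$$nq(D+1)^nD\sum_{t'\le t}q^{t'}\le Nq^t$$
to each agent. All levels are at most $0$, since no utility exceeds $1$. So the instance is layered.

**STEP 3: Fixing the leading digits.** Let $\varepsilon=1/(8nD^n)$, so that
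$$(1+\varepsilon)^{2n}<1+D^{-n}. \tag{5}$$
Let $s$ be the largest integer with $Nq^s\le\varepsilon/(12nq)$. Apply Lemma 3.4 at level $s$ to the intervals $[0,1]$. Since $q^{-s}=(nC)^{O(n)}$, the list has $(nC)^{O(n^2)}$ members.

Branch over the list and add the assigned items to the endowments. Discard a branch if some $e_a$ is less than $1/(4nq)$. By (4), the correct branch survives. In every surviving branch, the remaining items are together worth at most $\varepsilon e_a$ to agent $a$.

Consider an optimal allocation of such a branch, and let $a$ own $r$. For each $b$ we have $u_b(r)/((1+\varepsilon)e_b)\le sh_b(r)\le\varepsilon$. So Lemma 3.3 yields
$$\frac{u_a(r)}{e_a}\ge(1+\varepsilon)^{-2}\max_b\frac{u_b(r)}{e_b}.$$
We set all utilities that violate this inequality to zero, which preserves the optimum. Whenever $a$ and $b$ both still value $r$, we have
$$(1+\varepsilon)^{-2}\le\frac{u_a(r)/e_a}{u_b(r)/e_b}\le(1+\varepsilon)^2. \tag{6}$$

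**STEP 4: Near ties become exact ties.** Form a multigraph on the agents, with an edge $ab$ for each item valued by both $a$ and $b$. Consider the product of the ratios $u_a(r)/u_b(r)$ along a cycle, which has at most $n$ edges.

The endowments in (6) cancel along the cycle, so the product lies between $(1+\varepsilon)^{-2n}$ and $(1+\varepsilon)^{2n}$. Each factor equals $z_a/z_b$, where $(t,z)$ is the type of the item. The product is therefore a quotient of two positive integers that are at most $D^n$. By (5), these integers are equal. Every cycle thus has product $1$.

Choose a root in each component and give it the multiplier $\gamma_a=1/e_a$. Propagate the equation $\gamma_au_a(r)=\gamma_bu_b(r)$ along a spanning tree. Because all cycles have product $1$, the equation holds on every edge.

By (6), each $\gamma_ae_a$ is within a factor $(1+\varepsilon)^{2n-2}$ of $1$. Hence all loads lie in $[\frac12,2]$. Since $1/(4nq)\le e_a\le1$, we also have $\gamma_a\in[\frac12,\Gamma]$. The instance is balanced, and Lemma 3.5 solves it.

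There are $(nC)^{O(n^2)}$ branches in total, and all numbers have polynomial length. The time bound follows. □

### 3.2 The hard cases: lexicographic utilities, Borda scores and Quasi-Indifference scores

**Theorem 3.6** *Fix an integer $B\ge2$. NPSW is W[1]-hard in $n$ even if all utilities are positive, all agents have the same ranking, and each agent values each item at least $B$ times as much as the next one. Under ETH, this case has no $f(n)|\mathcal I|^{o(n/\log n)}$ algorithm.*

**Proof.** We reduce from PARTITIONED SUBGRAPH ISOMORPHISM, selecting both vertices and edges as in Fellows et al. (2009). Call the vertices and edges of $F$ *variables*. The *states* of a variable are its candidates or its allowed pairs, numbered $0,\dots,M$, where $M$ depends on the variable.

For each incident pair $(v,f)$ of a vertex and an edge, let $\varphi_{v,f}$ map a state of $f$ to the state of $v$ that it contains. We must decide whether some choice of states is *consistent* with all these maps.

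There will be three agents per variable, so $n\le9\kappa$. Let $\beta=64B$. We first build an instance with endowments in which each item is valued by exactly two agents.

Give each variable *marks* $0=y_0<y_1<\dots<y_{M+1}$, and put $\theta_i=(y_i+y_{i+1})/2$. Over all variables, the positive marks are the distinct numbers $\beta^{-2n},\beta^{-2n-1},\dots$, and the vertices receive the largest ones. Let $\sigma$ be the smallest positive mark of a vertex. Different marks of a vertex differ by at least $\sigma$, and all marks of edges are at most $\sigma/\beta$.

Let $\omega$ be the smallest positive mark divided by $\beta$. For each incident pair $(v,f)$ and each state $i$ of $f$, choose a *weight* $w_i$. Over all these triples, the weights are the distinct numbers $\omega,\omega^2,\dots$, and for fixed $(v,f)$ they decrease in $i$. With the marks of $f$, we get
$$w_j(\theta_j-y_j)\ge \frac{\beta\omega w_j}{2}>\sum_{i>j}w_i. \tag{7}$$

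We use two further powers of $1/\beta$, first $\delta$ and then $\varepsilon$, each chosen sufficiently small. Each is compared only with rational expressions in previously chosen numbers. These expressions have a common denominator and numerators of polynomial length. So both parameters can be chosen with polynomial length.

**STEP 1: Selecting a state.** A variable has agents $a,b,c$ and items $g_i,h_i$ for $1\le i\le M$. The nonzero utilities are
$$u_b(g_i)=\frac{y_i}{1-y_i},\qquad u_c(h_i)=\frac1{1+\delta y_{i-1}}-\frac1{1+\delta y_i},\qquad u_a(h_i)=(1-\theta_{i-1})u_c(h_i),$$
$$u_a(g_i)=1-(1-y_i)(1+\delta y_i)+\sum_{j\le i}u_a(h_j).$$
The endowments are $e_a=1-\sum_iu_a(g_i)$, $e_b=1$ and $e_c=1-\sum_iu_c(h_i)$.

State $i$ is represented by the following allocation. Agent $b$ gets $g_i$, or nothing if $i=0$. Agent $a$ gets the other $g$-items and $h_1,\dots,h_i$. Agent $c$ gets the remaining $h$-items. The utilities are
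$$U_a=(1-y_i)(1+\delta y_i),\qquad U_b=\frac1{1-y_i},\qquad U_c=\frac1{1+\delta y_i}, \tag{8}$$
and their product is $1$.

We show that these are exactly the optimal allocations of the three agents. Suppose $b$ gets a set $S$ of at least two $g$-items, whose marks sum to $Y$. For $\delta=0$ the product would be
$$(1-Y)\Big(1+\sum_{g_i\in S}\frac{y_i}{1-y_i}\Big)<(1-Y)\Big(1+\frac Y{1-Y}\Big)=1 .$$
So the product is below $1$ for small $\delta$.

Hence in an optimal allocation $b$ gets just one item $g_i$, or nothing, in which case we put $i=0$. Then $U_a=1-y_i+O(\delta)$ and $U_c=1+O(\delta)$. Both shares of $h_j$ are $O(\delta)$, and
$$\frac{sh_a(h_j)}{sh_c(h_j)}=\frac{1-\theta_{j-1}}{1-y_i}+O(\delta).$$
The main term is greater than $1$ for $j\le i$ and less than $1$ for $j>i$. For small $\delta$, Lemma 3.3 forces the allocation of state $i$.

**STEP 2: Testing consistency.** Fix an incident pair $(v,f)$ and a state $i$ of $f$, and let $t=\varphi_{v,f}(i)$. Write $x_0,x_1,\dots$ for the marks of $v$, and keep $y_j,\theta_j$ for those of $f$. Subscripts on agents indicate their variable. We add two items:

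- an item worth $\varepsilon w_i$ to $b_f$ and $\varepsilon w_i(1-\theta_i)/(1-x_t)$ to $b_v$;
- an item worth $\varepsilon w_i/\delta$ to $c_f$ and $(\varepsilon w_i/\delta)/(1-x_t-\sigma/2)$ to $b_v$.

The Nash product of an allocation is now a polynomial in $\varepsilon$. Suppose that all variables are in states, and that $v$ and $f$ have marks $x$ and $y$. By (8), the best placement of these two items contributes the following amount to the coefficient of $\varepsilon$:
$$w_i\max\Big\{1-y,\ \frac{(1-\theta_i)(1-x)}{1-x_t}\Big\}+\frac{w_i}\delta\max\Big\{1+\delta y,\ \frac{1-x}{1-x_t-\sigma/2}\Big\}. \tag{9}$$
Since $y,\theta_i\le\sigma/\beta$, there are three cases.

- If $x\le x_t-\sigma$, both maxima are attained by their second terms. So (9) does not depend on $y$.
- If $x\ge x_t+\sigma$, both are attained by their first terms. The terms in $y$ cancel, and (9) equals $w_i+w_i/\delta$.
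- If $x=x_t$, the second maximum is attained by its second term. So (9) is a constant plus $w_i\max\{0,\theta_i-y\}$.

Now sum over $i$. If $v$ is in state $t$ and $f$ is in state $j$, the items of $(v,f)$ contribute $G_{v,f}(t)+J_{v,f}(t,j)$. Here $G_{v,f}$ is an explicitly computable function of $t$ alone, and
$$J_{v,f}(t,j)=\sum_{i\ge j,\ \varphi_{v,f}(i)=t}w_i(\theta_i-y_j).$$
By (7), the unique maximizer of $J_{v,f}(\cdot,j)$ is $t=\varphi_{v,f}(j)$. Denote the maximum by $J^*_{v,f}(j)$.

**STEP 3: Cancelling the terms that depend on one state.** For vertices $v$ and edges $f$, put
$$\psi_v(t)=\sum_{f\ni v}G_{v,f}(t),\qquad \psi_f(j)=\sum_{v\in f}J^*_{v,f}(j).$$
For each variable and each $i\ge1$, subtract $\varepsilon(\psi(i)-\psi(0))/(1-y_i)$ from $u_b(g_i)$. By (8), this adds $\psi(0)-\psi(i)$ to the coefficient of $\varepsilon$ in state $i$.

Let $\Psi$ be the sum of $\psi(0)$ over all variables. For states $t_v$ and $j_f$, the best coefficient of $\varepsilon$ is now
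$$\Psi-\sum_{(v,f)}\big(J^*_{v,f}(j_f)-J_{v,f}(t_v,j_f)\big).$$
It equals $\Psi$ if the states are consistent, and it is smaller otherwise.

By Step 1, the constant term of an allocation is $1$ if all variables are in states, and less than $1$ otherwise. The coefficients of all allocations, together with $\Psi$, have a common denominator $Z$ and numerators of polynomial length, none of which depend on $\varepsilon$. For small $\varepsilon$, the maximum Nash product therefore reaches
$$k=1+\varepsilon\Big(\Psi-\frac1{2Z}\Big)$$
if and only if a consistent choice exists.

**STEP 4: Obtaining a common ranking.** Assign the *scale* $y_i$ to $g_i$ and $\delta y_i$ to $h_i$. Assign the scales $\varepsilon w_i$ and $\varepsilon w_i/\delta$ to the two items of Step 2. For small $\delta$ and $\varepsilon$, the scales are distinct powers of $1/\beta$, all at most $\beta^{-2n}$. Both positive utilities of an item of scale $s$ lie in $[s/2,2s]$.

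Replace each zero utility of such an item by $s/32$. All items together are worth at most $4\beta^{-2n}$ to any agent, and all $U_a$ lie in $[\frac12,2]$. An agent with the new utility has share at most $s/16$ in the item. The two original agents have shares between $s/4$ and $1$. By Lemma 3.3, no optimal allocation uses a new utility, so the optimum is unchanged. All agents now rank the items by scale, with consecutive ratios at least $\beta/64=B$.

Finally, number the agents $1,\dots,n$ and replace the endowments by items $d_1,\dots,d_n$ with
$$u_i(d_i)=e_i,\qquad u_i(d_j)=\frac{e_i\beta^{i-j}}{32}\quad(j\ne i).$$
All these values are at least $\beta^{-n}$. So every agent ranks $d_1,\dots,d_n$ first and in this order, and all consecutive ratios remain at least $B$.

Suppose an optimal allocation gives two $d$-items to one agent. Then another agent has none. In the less valuable of the two items, the owner has share below $\frac12$ and the other agent has share above $1$. This contradicts Lemma 3.3.

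Thus each agent gets exactly one $d$-item. Unless every agent $i$ gets $d_i$, the product is at most
$$32^{-2}(1+4\beta^{-n})^n\prod_ie_i<\prod_ie_i,$$
which is not optimal. So the $d$-items reproduce the endowments.

The reduction runs in polynomial time and has $n\le9\kappa$. Both claims follow. □

**Theorem 3.7** *For Borda scores and for Quasi-Indifference scores, NPSW is NP-complete and W[1]-hard in $n$. Under ETH, neither case has an $f(n)|\mathcal I|^{o(n/\log n)}$ algorithm.*

NP-completeness for Borda scores is due to Darmann & Schauer (2014).

**Proof.** Membership in NP is clear. We reduce from UNARY BIN PACKING with $n\ge2$ bins and sizes $s_1\le\dots\le s_\ell$, where we may assume $n\le\ell$. By adding items of size one, we may assume that the total size equals the total capacity. By adding, if necessary, one bin and one item that fills it, we may also assume that $\ell$ is even.

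There is one agent per bin. Let
$$T=(n\ell)^2,\qquad E=(n-1)\ell+2nT,\qquad L=(E+\ell)^2,$$
$$p_j=nLs_j+(n-1)\ell+j\quad(1\le j\le\ell),\qquad m=p_\ell.$$
We describe positions in the rankings by their Borda scores. Each of the positions $1,\dots,E$ and $p_1,\dots,p_\ell$ holds a *common* item, which all agents rank there.

Each gap between these positions has length divisible by $n$. Fill the gaps with blocks of $n$ items, which the agents rank in the $n$ different cyclic orders. Each item of a block is then ranked at the top of that block by exactly one agent.

For either type of scores, let $W=\sum_r\max_au_a(r)$ and $k=(W/n)^n$. By the inequality of arithmetic and geometric means, $sw_N(P)\ge k$ holds exactly if all utilities are equal and each item goes to an agent who ranks it highest. The second condition gives each agent her top item of every block. These items contribute the same amount to everyone.

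So we have a "yes"-instance if and only if the common items can be divided into $n$ bundles of equal utility. For Borda scores this means equal sums of scores. For Quasi-Indifference scores it means equal sums of Borda scores and equal cardinalities, because $\xi\le1/m^2$.

*From an allocation to a packing.* The Borda score of a bundle of common items is $nL$ times the total size of its items $p_j$, plus a nonnegative remainder. The remainder is at most $E^2+n\ell^2<nL$. Equal scores therefore imply equal total sizes, and we obtain a packing.

*From a packing to an allocation.* Give each agent the items $p_j$ of her bin. Then distribute the items $1,\dots,(n-1)\ell$ so that everyone holds exactly $\ell$ items. The terms $nLs_j$ have equal sums for all agents. The remaining terms are the numbers $1,\dots,n\ell$. Their sum is at most $T$, and it is divisible by $n$ because $\ell$ is even. So at most $T$ transfers of one point suffice to equalize the scores.

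Divide the other $2nT$ common items into $T$ pairs of runs, each run consisting of $n$ consecutive scores. Handing out one run in some order of the agents, and the other in the reverse order, gives everyone the same amount. If two chosen agents are adjacent in this order, swapping their items in one run transfers one point between them, in whichever direction we wish. Thus all required transfers can be made. Each agent ends with $\ell+2T$ common items and the same score.

The reduction is polynomial and changes $n$ by at most one. The profile does not depend on $\xi$, so any admissible $\xi$ of polynomial length may be used. □

## 4 Conclusion

For additive utilities and a fixed number of agents, the maximum Nash product can be computed in time polynomial in the precision and the input length. For bounded precision, the problem is fixed-parameter tractable in the number of agents. This covers Lexicographic scores, whereas general lexicographic utilities, Borda scores and Quasi-Indifference scores are W[1]-hard.

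Borda scores have precision $m$. Under ETH, Theorem 3.7 therefore excludes a running time $f(n)C^{o(n/\log n)}|\mathcal I|^{O(1)}$, while our algorithm has exponent $O(n^3)$. We have not closed this gap. We also leave open whether Theorem 3.1 extends to egalitarian social welfare, or to Nash products with arbitrary agent weights.
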